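\documentclass[a4paper,10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CLKID}{\mathtt{CLKID}^{\omega}}
\newcommand{\BOm}{\mathcal{B}^{\omega}}
\newcommand{\CB}{\mathtt{C}\mathcal{B}^{\omega}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\TeF}{\mathsf{TeF}}
\newcommand{\FsT}{\mathsf{FsT}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\rn}[1]{\textup{(#1)}}

\title{The arity needed to recover the cut-elimination property\\ in cyclic proof systems by redefining unary inductive predicates}
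\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cut-elimination property fails in cyclic proof systems for inductive definitions. Oda and Kimura showed that it fails already for unary predicates over constants and one unary function symbol. Their counterexample, however, becomes cut-free provable when one redundant production is added.

This paper asks which failures survive when the definitions may be replaced by equivalent ones, possibly with auxiliary predicates. We consider sequents of equations and inductive atoms, without ordinary predicates, and prove three results. First, a provable sequent about the natural number predicate has no cut-free cyclic proof under any equivalent definition whose predicates are at most unary. Second, this bound on the arity is optimal: over constants and one unary function symbol, every unary definition has an equivalent one with binary auxiliary predicates under which all valid sequents have cut-free cyclic proofs. Third, over a constant and a binary function symbol, no arity is enough: a provable sequent with two unary predicates has no cut-free cyclic proof under any equivalent definition.
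\end{abstract}

\section{Introduction}

An inductive predicate is specified by finitely many \emph{productions}. For example, the natural number predicate is usually given by
\begin{equation}\label{eq:N}
 \N(0), \qquad \N(fx)\Leftarrow \N(x),
\end{equation}
where $0$ is a constant and $f$ is a unary function symbol. The productions determine the predicate, but the predicate does not determine the productions. In every structure, the same predicate $\N$ is defined by
\[
 \R(x,x), \qquad \R(x,y)\Leftarrow \R(fx,y), \qquad \N(x)\Leftarrow \R(0,x),
\]
with a binary auxiliary predicate $\R$.

In the cyclic proof system $\CLKID$ of Brotherston and Simpson~\cite{BS}, inductive predicates are unfolded according to their productions, and induction is represented by cycles in the proof figure. Equivalent definitions therefore give different inference rules. A proof search in $\CLKID$ does not have to guess induction hypotheses, but it has to guess cut formulas, unless the cut rule can be eliminated.

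In general it cannot. Oda, Brotherston and Tatsuta~\cite{OBT} gave a counterexample that compares two ternary definitions of addition. Cut-elimination also fails in cyclic proof systems for separation logic~\cite{KNTU}, bunched logic~\cite{SNK} and transitive closure logic~\cite{DG}. It holds for propositional logic with inductive definitions~\cite{KNS,HNT}. Completeness results for restricted classes of statements have been obtained with different inference rules~\cite{IS,DG}.

Oda and Kimura~\cite{OK} asked whether the property can be recovered by restricting the inductive definitions. They showed that a restriction to unary predicates does not suffice. Writing $f$ for their function symbol, their predicates are
\begin{equation}\label{eq:OK}
 \TeF(\mathsf e),\qquad \TeF(x)\Leftarrow\TeF(fx),\qquad
 \FsT(\mathsf s),\qquad \FsT(fx)\Leftarrow\FsT(x),
\end{equation}
and their counterexample is $\TeF(\mathsf s)\vdash\FsT(\mathsf e)$.

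This counterexample depends on how the predicates are written. If we add the production $\FsT(\mathsf e)\Leftarrow\TeF(\mathsf s)$, neither predicate changes its meaning, and the sequent gets a cut-free proof of two steps. The counterexample of~\cite{OBT} disappears in the same way. This suggests two questions.
\begin{itemize}
\item Can one redefinition of the predicates remove the need for cuts in all sequents at once? If so, which arity does it need?
\item Is there a counterexample that survives every redefinition?
\end{itemize}

We study these questions in the base system of~\cite{OK}, whose formulas are atomic. As in~\eqref{eq:OK}, we use no ordinary predicate symbols. Our results are as follows.
\begin{enumerate}
\item The sequent $\N(x),\,f0=0\vdash x=0$ is provable under~\eqref{eq:N}, but it is not cut-free provable under any redefinition of $\N$ whose predicates are at most unary (Theorem~\ref{thm:unary}). Since $\FsT$ is $\N$ with renamed symbols, no unary redefinition repairs~\eqref{eq:OK}.
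\item Over constants and one unary function symbol, every unary definition set has a redefinition with binary auxiliary predicates under which every valid sequent is cut-free provable (Theorem~\ref{thm:binary}). Thus the least arity that repairs~\eqref{eq:N} or~\eqref{eq:OK} is exactly two.
\item Over a constant and a binary function symbol, there is a provable sequent with two unary predicates that is not cut-free provable under any redefinition, of any arity (Theorem~\ref{thm:absolute}). It says that two binary trees are equal or differ somewhere.
\end{enumerate}
So, for atomic sequents in the language of~\eqref{eq:OK}, cut-elimination is recovered by raising the arity. With a binary function symbol, the failure can belong to the predicates themselves.

To our knowledge, the earlier counterexamples for $\CLKID$ all concern fixed productions. The closest statement we know is by Das and Girlando~\cite{DG}, who note that their counterexample does not depend on the end from which a transitive closure is unfolded. The idea of regaining cut admissibility by changing the presentation of a theory appears, for deduction modulo, in the work of Burel and Kirchner~\cite{BK}.

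Section~\ref{sec:base} recalls the base system and defines redefinitions. Section~\ref{sec:system} describes the cyclic proof system. Sections~\ref{sec:unary}, \ref{sec:binary} and~\ref{sec:absolute} prove the three theorems, and Section~\ref{sec:conclusion} concludes. A normal form used in Section~\ref{sec:binary} is proved in the appendix.

\section{The base system}\label{sec:base}

A \emph{signature} is a finite set of function symbols, which may include constants. Terms are defined as usual. A \emph{formula} is an equation $t=u$ or an \emph{inductive atom} $P(\mathbf t)$. A \emph{sequent} $\Gamma\vdash\Delta$ is a pair of finite sets of formulas. The \emph{width} of a sequent is the number of distinct terms that occur in it, subterms included.

\begin{definition}[Definition set]
A \emph{production} has the form $\alpha_0\Leftarrow\alpha_1,\dots,\alpha_r$, where $r\ge0$ and all $\alpha_i$ are inductive atoms. We omit the arrow if $r=0$. A \emph{definition set} consists of finitely many predicate symbols and finitely many productions over them. Its \emph{arity} is the largest arity of its predicate symbols. It is \emph{unary} if its arity is at most one.
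\end{definition}

An \emph{algebra} is a nonempty set with an interpretation of the function symbols. In each algebra, a definition set $\Phi$ interprets its predicates as the least relations closed under its productions. Thus $P(\mathbf a)$ holds if and only if it has a finite derivation by instances of the productions. The \emph{rank} of $P(\mathbf a)$ is the least height of such a derivation, and is $\infty$ if there is none. If the rank is finite, then $P(\mathbf a)$ is the conclusion of an instance of a production whose assumptions have smaller ranks. We call it a \emph{minimal instance} for $P(\mathbf a)$.

A sequent is \emph{valid under $\Phi$} if, in every algebra, every valuation that makes all of its antecedent true makes some formula of its succedent true.

\begin{definition}[Redefinition]
A definition set $\Psi$ is a \emph{redefinition} of $\Phi$ if it has the same signature, contains the predicate symbols of $\Phi$, and gives each of them the same interpretation as $\Phi$ in every algebra.
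\end{definition}

A redefinition need not keep any production of $\Phi$, and its equivalence with $\Phi$ need not be provable in any particular system.

\section{Cyclic proof system $\CB$ for the base system}\label{sec:system}

This section recalls the proof systems of~\cite{OK} and gives two basic lemmas.

\subsection{Inference rules}

The rules that do not depend on the definition set are the following.
\begin{gather*}
\frac{}{\Gamma,\varphi\vdash\varphi,\Delta}\,\rn{Axiom}
\qquad
\frac{}{\Gamma\vdash t=t,\Delta}\,\rn{$=$R}
\qquad
\frac{\Gamma\vdash\Delta}{\Gamma,\Gamma'\vdash\Delta,\Delta'}\,\rn{Weak}
\qquad
\frac{\Gamma\vdash\Delta}{\Gamma\theta\vdash\Delta\theta}\,\rn{Subst}
\\[2mm]
\frac{\Gamma\vdash\varphi,\Delta\qquad\Gamma,\varphi\vdash\Delta}{\Gamma\vdash\Delta}\,\rn{Cut}
\qquad
\frac{\Gamma[x:=u,y:=t],\,t=u\vdash\Delta[x:=u,y:=t]}
     {\Gamma[x:=t,y:=u],\,t=u\vdash\Delta[x:=t,y:=u]}\,\rn{$=$L}
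\end{gather*}
For each production $P(\mathbf s)\Leftarrow\alpha_1,\dots,\alpha_r$ and each substitution $\theta$, there is a \emph{right rule}
\[
\frac{\Gamma\vdash\alpha_1\theta,\Delta\quad\cdots\quad\Gamma\vdash\alpha_r\theta,\Delta}
     {\Gamma\vdash P(\mathbf s\theta),\Delta}.
\]
The rule \rn{Case} has the conclusion $\Gamma,P(\mathbf t)\vdash\Delta$ and the \emph{principal formula} $P(\mathbf t)$. For each production $P(\mathbf s)\Leftarrow\alpha_1,\dots,\alpha_r$, with its variables renamed to fresh ones, it has the assumption
\[
 \Gamma,\ \mathbf t=\mathbf s,\ \alpha_1,\dots,\alpha_r\vdash\Delta .
\]
The $\alpha_i$ are the \emph{case-descendants} of $P(\mathbf t)$. Since $\Gamma$ and $\Delta$ are sets, they may contain the unfolded atom. In that case we say that the atom is \emph{kept}.

\subsection{Infinitary proofs and cyclic proofs}

A \emph{pre-proof} is a possibly infinite tree of rule instances with no open leaves. Let $\tau$ be an inductive atom in the antecedent of the conclusion of a rule instance, and let $\tau'$ be one in the antecedent of an assumption. We say that $\tau'$ \emph{continues} $\tau$ in the following cases:
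\begin{itemize}
\item the rule is \rn{Subst}, and $\tau$ is $\tau'\theta$;
\item the rule is \rn{$=$L}, and $\tau,\tau'$ are $\varphi[x:=t,y:=u]$, $\varphi[x:=u,y:=t]$ for some $\varphi$;
\item the rule is neither of these, and $\tau'$ is $\tau$;
\item the rule is \rn{Case}, $\tau$ is principal, and $\tau'$ is a case-descendant of $\tau$.
\end{itemize}
A step of the last kind is a \emph{progress}. A \emph{trace} along a path is a sequence of atoms each of which continues the previous one.

\begin{definition}[Proof]
A \emph{$\BOm$ proof} is a pre-proof in which every infinite path has a tail with a trace that progresses infinitely often. It is a \emph{$\CB$ proof}, or a \emph{cyclic proof}, if it is the unfolding of a finite graph of rule instances. A sequent is \emph{(cut-free) provable under $\Phi$} if it has a (cut-free) cyclic proof with the rules given by $\Phi$.
\end{definition}

Such a finite graph can be drawn as a finite tree with buds and companions, as in~\cite{OK}. Every cyclic proof has \emph{bounded width}, that is, the widths of its sequents have a common bound. We use the soundness theorem of~\cite{BS}: every sequent with a $\BOm$ proof is valid.

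\begin{definition}[Recovery]
A redefinition $\Psi$ of $\Phi$ \emph{recovers cut-elimination for $\Phi$} if every sequent that is provable under $\Phi$ is cut-free provable under $\Psi$.
\end{definition}

Both of our lower bounds end with the following observation, which also underlies the soundness theorem.

\begin{lemma}\label{lem:descent}
Suppose that a pre-proof has an infinite path, and that at each node of the path a natural number is assigned to each inductive atom of the antecedent. If these numbers never increase along a trace and decrease at each progress, then the pre-proof is not a proof.
\end{lemma}

\begin{proof}
No trace along a tail of this path can progress infinitely often.
\end{proof}

We construct proofs from the root upwards. A sequent \emph{reduces to} some sequents if it has a finite cut-free derivation from them. Let $\cong_\Gamma$ be the least congruence on terms that contains the equations of $\Gamma$. We call an application of the next lemma \emph{rewriting}.

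\begin{lemma}\label{lem:rewrite}
Let $\varphi$ be an inductive atom of $\Gamma$ or a formula of $\Delta$. Let $\varphi'$ be obtained by replacing its arguments with $\cong_\Gamma$-equivalent terms. Then $\Gamma\vdash\Delta$ reduces to the sequent with $\varphi'$ added on the side of $\varphi$. In this derivation, every inductive atom of $\Gamma$ has a trace to itself, and if $\varphi$ is on the left, it also has a trace to $\varphi'$.
\end{lemma}

\begin{proof}
We can pass from $\varphi$ to $\varphi'$ by finitely many replacements of one side of an equation of $\Gamma$ by the other. Each replacement is an instance of \rn{$=$L}, whose context consists of the old formulas and a copy of the current formula with a fresh variable at the replaced position. The intermediate formulas are removed by \rn{Weak}.
\end{proof}

In particular, $\Gamma\vdash t=u,\Delta$ has a finite cut-free proof if $t\cong_\Gamma u$.

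\section{A counterexample for all unary redefinitions}\label{sec:unary}

In this section, the signature consists of a unary symbol $f$ and finitely many constants, one of which is $0$. Let $\Phi_{\N}$ be the definition set~\eqref{eq:N}, and let $S_1$ be the sequent
\[
 \N(x),\ f0=0\ \vdash\ x=0 .
\]

\begin{theorem}\label{thm:unary}\leavevmode
\begin{enumerate}
\item[\rm(1)] $S_1$ is provable under $\Phi_{\N}$.
\item[\rm(2)] Under any unary redefinition $\Psi$ of $\Phi_{\N}$, the sequent $S_1$ has no cut-free $\BOm$ proof of bounded width. In particular, it is not cut-free provable under $\Psi$.
\end{enumerate}
\end{theorem}

For (1), apply \rn{Case} to $\N(x)$. The case $x=0$ is an axiom. The other case is $x=fy,\N(y),f0=0\vdash x=0$, where we cut on $y=0$. The left assumption of the cut reduces to $S_1$ by \rn{Weak} and \rn{Subst}, and the right one is proved by rewriting. The trace from $\N(x)$ progresses in every round of the cycle.

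\subsection{The outline of the proof of Theorem~\ref{thm:unary} (2)}

We give $x$ a large number as its value, and follow minimal instances in $\mathbb N$ through the supposed proof. The equation $f0=0$ is false in $\mathbb N$, so we interpret the constants by a separate point $*$ with $f(*)=*$. A sequent of bounded width cannot mention all numbers between $0$ and the value of $x$. Hence at each node we can move the small values to $*$, and the path never meets an equation between a number and a constant. The distinction between numbers and $*$ is a semantic counterpart of the distinction between numerical indices and the index $\bot$ in~\cite{OBT,OK}. Large models are also used to choose a path in~\cite{DG}.

\subsection{The proof of Theorem~\ref{thm:unary} (2)}

Suppose that such a proof exists. Choose $d$ so that all its sequents have width at most $d$, and each term in $\Psi$ contains $f$ at most $d$ times.

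We use three algebras. In $\mathbb N$, the symbol $f$ is the successor and all constants are $0$. The algebra $\{*\}$ has one element. In $\mathbb N_*=\mathbb N\cup\{*\}$, we put $f(n)=n+1$ and $f(*)=*$, and all constants are $*$.

Let $\rho$ be a valuation in $\mathbb N_*$. The \emph{weight} of $P(t)$ under $\rho$ is the rank of $P(\rho(t))$ in $\mathbb N$ if $\rho(t)$ is a number, and the rank of $P(*)$ in $\{*\}$ otherwise. The weight of a nullary atom is its rank in $\{*\}$. All ranks refer to $\Psi$. Since $\mathbb N\to\{*\}$ is a homomorphism, a rank in $\{*\}$ is at most any rank of the same predicate in $\mathbb N$.

\begin{definition}[Good valuation]
A valuation $\rho$ in $\mathbb N_*$ is \emph{good} for $\Gamma\vdash\Delta$ if
\begin{enumerate}
\item every equation of $\Gamma$ is true under $\rho$,
\item every inductive atom of $\Gamma$ has finite weight, and
\item every formula of $\Delta$ is an equation $t=u$ with $\rho(t)=2d+1$ and $\rho(u)=*$.
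\end{enumerate}
It is \emph{high} if every term occurring in the sequent has the value $*$ or a value greater than $d$.
\end{definition}

\begin{lemma}\label{lem:high}
A good valuation for a sequent of width at most $d$ can be changed into a good high valuation without increasing the weight of any atom of the sequent.
\end{lemma}

\begin{proof}
Some $g\in\{d,\dots,2d\}$ is not the value of any term occurring in the sequent. Put $\rho'(z)=*$ if $\rho(z)$ is a number less than $g$, and $\rho'(z)=\rho(z)$ otherwise. If $f^iz$ occurs in the sequent and $\rho(z)$ is a number, then the values of $z,fz,\dots,f^iz$ are consecutive and avoid $g$, so they lie on the same side of $g$. Hence, for every term $t$ of the sequent, $\rho'(t)=*$ if $\rho(t)$ is a number less than $g$, and $\rho'(t)=\rho(t)$ otherwise. It follows that true equations remain true, weights do not increase, the values $2d+1$ and $*$ are unchanged, and $\rho'$ is high.
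\end{proof}

\begin{lemma}\label{lem:step1}
If a node of the proof has a good high valuation $\rho$, then some assumption of its rule has a good valuation such that weights do not increase along traces and decrease at a progress.
\end{lemma}

\begin{proof}
The succedent consists of false equations. So the rule is not \rn{Axiom}, \rn{$=$R} or a right rule. For \rn{Weak} and \rn{$=$L} we keep $\rho$; in the latter case the exchanged terms have the same value. For \rn{Subst} we take $z\mapsto\rho(z\theta)$.

Suppose that the rule is \rn{Case}. If the principal formula is nullary or its argument has the value $*$, take a minimal instance for it in $\{*\}$. Choose the assumption for that production, and give the value $*$ to all fresh variables. The new equation, if there is one, is true, and the case-descendants have smaller weights.

Otherwise, the principal formula is $P(t)$ with $\rho(t)=n>d$. Take a minimal instance for $P(n)$ in $\mathbb N$, and choose the assumption for that production. The conclusion of the production is not $P(f^ic)$ for a constant $c$, since this would give $n=i\le d$. So it is $P(f^iy)$, and $y$ has the value $n-i$ in the instance. Give $y$ this value, and give $*$ to the other fresh variables. The new equation $t=f^iy$ is true. A case-descendant that contains $y$ is $Q(f^jy)$ for some $Q$ and $j$, because $\Psi$ is unary, so its weight is its rank in the instance. The weight of any other case-descendant is a rank in $\{*\}$, which is at most its rank in the instance. Hence all case-descendants have smaller weights than $P(t)$.
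\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unary} (2)]
Since $\Psi$ is a redefinition, $\N(2d+1)$ holds in $\mathbb N$ under $\Psi$. So a valuation with $\rho(x)=2d+1$ is good for the root. By applying Lemmas~\ref{lem:high} and~\ref{lem:step1} alternately, we obtain an infinite path to which Lemma~\ref{lem:descent} applies. This is a contradiction.
\end{proof}

\section{Recovering cut-elimination by binary redefinitions}\label{sec:binary}

In this section, we show that Theorem~\ref{thm:unary} cannot be extended to arity two, even with other unary predicates and other sequents.

\begin{theorem}\label{thm:binary}
Let the signature consist of one unary function symbol $f$ and finitely many constants, and let $\Phi$ be a unary definition set. We can compute a redefinition $\Psi$ of $\Phi$ of arity two such that every sequent valid under $\Psi$ is cut-free provable under $\Psi$.
\end{theorem}

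The sequents here may contain the auxiliary predicates. By soundness, $\Psi$ recovers cut-elimination for $\Phi$, and $\CB$ under $\Psi$ has the cut-elimination property.

\subsection{The outline of the proof of Theorem~\ref{thm:binary}}

Fix $m\ge1$. We use binary predicates $\Eq$ and $\R_i$, where the index $i$ is taken modulo $m$, with the productions
\begin{equation}\label{eq:R}
 \Eq(x,x),\qquad \R_0(x,x),\qquad \R_{i+1}(x,fy)\Leftarrow \R_i(fx,fy),\ \R_i(x,y).
\end{equation}
In every algebra, $\R_i(a,b)$ holds if and only if $f^n(a)=b$ for some $n\equiv i\pmod m$. One direction is by induction on derivations, and the other is by induction on $n$. The first assumption of the last production is semantically redundant. Its purpose is to let a proof shorten a path at either end.

\begin{definition}[Pattern set]
A \emph{pattern} is a finite set of atoms of the forms $\Eq(t,u)$ and $\R_i(t,u)$. A \emph{pattern set} is a definition set that consists of~\eqref{eq:R}, for some $m$, and productions $P(x)\Leftarrow\pi$ or $P\Leftarrow\pi$, where $P$ is unary or nullary and $\pi$ is a pattern.
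\end{definition}

\begin{example}
With $m=1$, the productions $\TeF(x)\Leftarrow\R_0(x,\mathsf e)$ and $\FsT(x)\Leftarrow\R_0(\mathsf s,x)$ give a pattern set that is a redefinition of~\eqref{eq:OK}.
\end{example}

The theorem follows from two propositions.

\begin{prop}\label{prop:pattern}
From a unary definition set over this signature, we can compute a redefinition that is a pattern set.
\end{prop}

\begin{prop}\label{prop:complete}
Under a pattern set, every valid sequent is cut-free provable.
\end{prop}

Proposition~\ref{prop:pattern} is purely semantic, and we prove it in the appendix. Proposition~\ref{prop:complete} is proved by induction on the number of $\R$-atoms in the antecedent. We first rearrange these atoms until the paths that they describe do not overlap. We then take a model in which all these paths are long, and read off witnesses for the succedent. Each $\R$-atom is unfolded from both ends, so that all witnesses are denoted by terms and the remainder of the atom lies between them. What is left is a concatenation of paths, which we treat first.

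\subsection{Unfolding and concatenating paths}

Fix a pattern set $\Psi$.

\begin{lemma}\label{lem:unfold}
The sequent $\Gamma,\R_i(t,u)\vdash\Delta$ reduces to either one of
\[
 \Gamma,\ \R_{i-1}(ft,u)\vdash\Delta
 \qquad\text{and}\qquad
 \Gamma,\ u=fy,\ \R_{i-1}(t,y)\vdash\Delta\quad(y\text{ fresh}),
\]
together with $\Gamma,\,t=u\vdash\Delta$ if $i=0$. There is a progressing trace from $\R_i(t,u)$ to the new $\R$-atom. If the given sequent is valid, so are all these sequents.
\end{lemma}

\begin{proof}
The rule \rn{Case} gives an assumption with the formulas $t=x$, $u=fy$, $\R_{i-1}(fx,fy)$ and $\R_{i-1}(x,y)$. Rewriting and \rn{Weak} lead to either displayed sequent. If $i=0$, there is another assumption with $t=x$ and $u=x$, from which \rn{$=$L} and \rn{Weak} lead to $\Gamma,t=u\vdash\Delta$. Each resulting antecedent implies the given one, so validity is preserved.
\end{proof}

We call these reductions unfolding \emph{at the front} and \emph{at the back}, respectively. We call $\Gamma,t=u\vdash\Delta$ the \emph{empty case}.

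For a word $w$ over the letters $f,\R_0,\dots,\R_{m-1}$, we define a set $\Gamma_w$, a term $e_w$ and a residue $\|w\|$ modulo $m$. Let $z_0,z_1,\dots$ be distinct variables, and put
\begin{align*}
 \Gamma_\varepsilon&=\emptyset, & e_\varepsilon&=z_0, & \|\varepsilon\|&=0,\\
 \Gamma_{wf}&=\Gamma_w, & e_{wf}&=fe_w, & \|wf\|&=\|w\|+1,\\
 \Gamma_{w\R_i}&=\Gamma_w\cup\{\R_i(e_w,z_{|w|+1})\}, & e_{w\R_i}&=z_{|w|+1}, & \|w\R_i\|&=\|w\|+i.
\end{align*}
Let $C_w$ be the sequent $\Gamma_w\vdash\R_{\|w\|}(z_0,e_w)$.

\begin{lemma}\label{lem:chain}
Every $C_w$ is cut-free provable.
\end{lemma}

\begin{proof}
We use induction on the length $n$ of $w$. The sequent $C_\varepsilon$ is an instance of a right rule. For $n>0$, we treat the finitely many words of length $n$ together. To \emph{lower} a letter means to delete it if it is $f$, and to replace it by $\R_{i-1}$ if it is $\R_i$.

If the first letter of $w$ is not $f$, unfold its atom at the front. If the last letter is not $f$, unfold its atom at the back. Keep the unfolded atoms. In an empty case, the letter is $\R_0$ and the two arguments of its atom are equated. Then rewriting, \rn{Weak} and \rn{Subst} lead to $C_{w'}$, where $w'$ is $w$ without that letter, and the induction hypothesis applies.

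In the remaining case, we have a term $y$ with $e_w\cong fy$. It is $e_{w'}$ if $w=w'f$, and the fresh variable of the unfolding at the back otherwise. Rewrite the succedent to $\R_{\|w\|}(z_0,fy)$ and apply the right rule. After rewriting, the two new goals are
\[
 \R_{\|w\|-1}(fz_0,e_w)\qquad\text{and}\qquad\R_{\|w\|-1}(z_0,y).
\]
By \rn{Weak} and \rn{Subst}, the first reduces to $C_v$, where $v$ is $w$ with its first letter lowered. The second reduces to $C_v$, where $v$ is $w$ with its last letter lowered. If $v$ is shorter than $w$, we use the induction hypothesis. Otherwise we return to the node for $C_v$.

Consider an infinite path that enters no proof given by the induction hypothesis. In each passage from $C_w$ to $C_v$, the atom at any position of $w$ has a trace to the atom at the same position of $v$, and this trace progresses at the lowered position. The first or the last position is lowered infinitely often, which gives the required trace.
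\end{proof}

\subsection{The proof of Proposition~\ref{prop:complete}}

A sequent is \emph{basic} if it has the form $E,\Theta\vdash\Delta$, where $E$ is a set of equations and $\Theta$ is a set of $\R$-atoms. Its \emph{degree} is $|\Theta|$. Only the $\R_i$ are defined recursively. So finitely many applications of \rn{Case} reduce any valid sequent to basic sequents. These are valid, because their antecedents imply the original one.

We prove by induction on $k$ that valid basic sequents of degree $k$ are cut-free provable. Fix such a sequent, with the equations $E$ and the succedent $\Delta$. Let $U$ be a nonempty finite set of terms that is closed under subterms and contains all constants and all terms of the sequent. Let $\mathcal S$ be the finite set of valid basic sequents $E,\Theta\vdash\Delta$ of degree at most $k$ whose terms are in $U$. We prove all members of $\mathcal S$.

If we unfold an $\R$-atom of a valid basic sequent of degree at most $k$ without keeping it, the empty case is valid and has degree less than $k$. So it is cut-free provable by the induction hypothesis.

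\begin{definition}[Separated sequent]
A term $t\in U$ is \emph{terminal} if there is no $t'\in U$ with $ft\cong_E t'$. A member of $\mathcal S$ is \emph{separated} if the first arguments of the atoms in $\Theta$ are terminal, and those of distinct atoms are not $\cong_E$-equivalent.
\end{definition}

\begin{lemma}\label{lem:separated}
Every separated member of $\mathcal S$ is cut-free provable.
\end{lemma}

\begin{proof}
Let the atoms of $\Theta$ be $\R_{i_j}(t_j,u_j)$. Let $K$ bound the number of terms, subterms included, in any production of $\Psi$. Choose $L_j\ge K+2$ with $L_j\equiv i_j\pmod m$.

\emph{Step 1: a model.} The algebra $M$ contains the $\cong_E$-classes $[t]$ of $U$. For each class $[t]$ of terminal terms, it also contains \emph{new elements} $[t]_1,[t]_2,\dots$. This sequence stops at $[t]_{L_j-1}$ if $[t]=[t_j]$, and is infinite otherwise. Interpret each constant $c$ by $[c]$. If $ft\cong_E t'\in U$, put $f([t])=[t']$. For terminal $t$, put $f([t])=[t]_1$ and $f([t]_n)=[t]_{n+1}$, except that $f([t_j]_{L_j-1})=[u_j]$.

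Under the valuation $z\mapsto[z]$, each $t\in U$ has the value $[t]$. So $E$ and $\Theta$ are true, and hence some $\delta\in\Delta$ is true. We choose a set $\pi$ of formulas and a valuation $\mu$ in $M$ that makes $\pi$ true, as follows.
\begin{itemize}
\item[(a)] If $\delta$ is $P(t)$ with $P$ unary, take a production $P(x)\Leftarrow\pi$ and such a $\mu$ with $\mu(x)=[t]$. If $\delta$ is nullary, do the same without the condition on $x$.
\item[(b)] Otherwise, let $\pi=\{\delta\}$ and $\mu(z)=[z]$.
\end{itemize}
At most $K$ new elements are values of terms occurring in $\pi$. So for each $j$ there is $p_j$ with $1\le p_j<L_j$ such that $g_j=[t_j]_{p_j}$ is not such a value. We call $g_j$ a \emph{gap}.

\emph{Step 2: unfolding up to the gaps.} Unfold the $j$-th atom $p_j$ times at the front and $L_j-p_j$ times at the back, without keeping the unfolded atoms. The empty cases are provable by the induction hypothesis. We reach $E',\Theta'\vdash\Delta$, where $E\subseteq E'$, the set $\Theta'$ consists of the atoms $\R_0(f^{p_j}t_j,\,y_j)$, and $f^{L_j-p_j}y_j\cong_{E'}u_j$. From now on, $\cong$ means $\cong_{E'}$.

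We name each $a\in M$ by a term $\hat a$. A class is named by one of its members. If $[t]$ is named by $t'$, then $[t]_n$ is named by $f^nt'$, except that $[t_j]_n$ is named by $f^{n-p_j}y_j$ for $n\ge p_j$. For $b=f(a)$, the definitions give
\begin{equation}\label{eq:names}
 f\hat a\cong\hat b\ \text{ if $b$ is not a gap},\qquad
 f\hat a\cong f^{p_j}t_j\ \text{ and }\ \hat b=y_j\ \text{ if $b=g_j$}.
\end{equation}
Let $\sigma$ substitute the name of $\mu(z)$ for each variable $z$. No term occurring in $\pi$ has a gap as its value. So, by~\eqref{eq:names} and induction on terms, $s\sigma$ is $\cong$-equivalent to the name of $\mu(s)$ for every term $s$ occurring in $\pi$.

In case (a), rewrite $\delta$ to the $\sigma$-instance of the conclusion of the production and apply the right rule. In case (b), rewrite $\delta$ to $\delta\sigma$. It remains to prove $E',\Theta'\vdash\alpha\sigma$ for each $\alpha\in\pi$.

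\emph{Step 3: the formulas of $\pi$.} If $\alpha$ is $s=s'$ or $\Eq(s,s')$, then $s\sigma\cong s'\sigma$. We finish by rewriting and \rn{$=$R} or the right rule for $\Eq$.

Let $\alpha$ be $\R_i(s,s')$. There is a sequence $a_0,\dots,a_n$ in $M$ from $\mu(s)$ to $\mu(s')$ with $a_{l+1}=f(a_l)$ and $n\equiv i\pmod m$. Form a word $w$ by writing $f$ for each step, followed by $\R_0$ if the step enters a gap. Then $\|w\|=i$. Let $\theta$ send $z_0$ to $\hat a_0$, and send the variable introduced by a letter $\R_0$ at the gap $g_j$ to $y_j$. By~\eqref{eq:names} and induction on $n$, we have $e_w\theta\cong\hat a_n$, and every atom of $\Gamma_w\theta$ is obtained by rewriting an atom of $\Theta'$. Hence rewriting, \rn{Weak} and \rn{Subst} reduce $E',\Theta'\vdash\alpha\sigma$ to $C_w$, and Lemma~\ref{lem:chain} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
For each member $E,\Theta\vdash\Delta$ of $\mathcal S$ that is not separated, we give a finite cut-free graph of rule instances whose open leaves are in $\mathcal S$.

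\emph{Case 1.} Some $\R_i(t,u)\in\Theta$ has $ft\cong_E t'\in U$. Unfold this atom at the front and rewrite, so that it is replaced by $\R_{i-1}(t',u)$. The result is in $\mathcal S$, and the empty case is provable by the induction hypothesis.

\emph{Case 2.} Otherwise, $\Theta$ contains distinct atoms $\alpha=\R_i(t,u)$ and $\beta=\R_j(t',v)$ with $t\cong_E t'$. We follow their paths together until one of them ends. For a variable $z\notin U$ and each residue $r$, let $G_r$ be
\[
 E,\ \Theta,\ \R_{i-r}(z,u),\ \R_{j-r}(z,v)\ \vdash\ \Delta .
\]
Unfold $\alpha$ and then $\beta$ at the front, keeping both. The empty cases weaken to
\[
 E,\ t=u,\ \Theta\setminus\{\alpha\}\vdash\Delta
 \qquad\text{and}\qquad
 E,\ t'=v,\ \Theta\setminus\{\beta\}\vdash\Delta ,
\]
which are provable by the induction hypothesis. The remaining case reduces to $G_1$ by rewriting, \rn{Weak}, and \rn{Subst} with $z:=ft$.

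At $G_r$, unfold $\R_{i-r}(z,u)$ and then $\R_{j-r}(z,v)$ at the front, keeping both. In the first empty case we have $r=i$ and $z=u$. In the second we have $r=j$ and $z=v$. By rewriting the other atom and weakening, they reduce respectively to
\[
 E,\ \Theta\setminus\{\beta\},\ \R_{j-i}(u,v)\vdash\Delta
 \qquad\text{and}\qquad
 E,\ \Theta\setminus\{\alpha\},\ \R_{i-j}(v,u)\vdash\Delta .
\]
The first is valid because $E$, $\alpha$ and $\R_{j-i}(u,v)$ imply $\beta$. The second is valid by symmetry. So both are in $\mathcal S$. The remaining case reduces to $G_{r+1}$ by \rn{Weak} and \rn{Subst} with $z:=fz$.

We join these graphs, and close the separated sequents by Lemma~\ref{lem:separated}. The result is a finite cut-free graph. Consider an infinite path that enters no proof given by that lemma or by the induction hypothesis. If it eventually stays in one loop $G_1,G_2,\dots$, then the trace through the atoms $\R_{i-r}(z,u)$ progresses infinitely often.

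Otherwise, the path passes infinitely often from one member of $\mathcal S$ to the next. In each passage, one atom of $\Theta$ is replaced, and it has a progressing trace to its replacement. Every other atom of $\Theta$ has a trace to itself. By concatenating these traces, we obtain at most $k$ infinite traces that together cover all $\R$-atoms in the antecedents of the visited members. In each passage one of them progresses. Hence one of them progresses infinitely often.
\end{proof}

\section{A counterexample for redefinitions of every arity}\label{sec:absolute}

In this section, the signature consists of a constant $c$ and a binary function symbol, written $\pr tu$. Let $\Phi_{\T}$ be the unary definition set
\begin{gather*}
 \T(c),\qquad \T(\pr xy)\Leftarrow\T(x),\T(y),\\
 \D(\pr{c}{\pr xy}),\qquad \D(\pr{\pr xy}{c}),\qquad
 \D(\pr{\pr{x_1}{x_2}}{\pr{y_1}{y_2}})\Leftarrow\D(\pr{x_i}{y_i})\quad(i=1,2).
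\end{gather*}
Here $\T(x)$ says that $x$ is a binary tree, and $\D(\pr xy)$ says that $x$ and $y$ differ at some position. Let $S_2$ be the sequent
\[
 \T(x),\ \T(y)\ \vdash\ x=y,\ \D(\pr xy).
\]

\begin{theorem}\label{thm:absolute}\leavevmode
\begin{enumerate}
\item[\rm(1)] $S_2$ is provable under $\Phi_{\T}$.
\item[\rm(2)] Under any redefinition $\Psi$ of $\Phi_{\T}$, of any arity, $S_2$ has no cut-free $\BOm$ proof of bounded width. In particular, it is not cut-free provable under $\Psi$.
\end{enumerate}
\end{theorem}

For (1), apply \rn{Case} to $\T(x)$ and to $\T(y)$. The three cases that contain $x=c$ or $y=c$ are proved by rewriting and \rn{$=$R} or a right rule for $\D$. In the last case we have $x=\pr{x_1}{x_2}$, $y=\pr{y_1}{y_2}$ and all $\T(x_i),\T(y_i)$. By rewriting and two right rules, we add $\D(\pr{x_1}{y_1})$ and $\D(\pr{x_2}{y_2})$ to the succedent. We cut on $x_1=y_1$, and in the right assumption we cut on $x_2=y_2$. The left assumption of each cut reduces to $S_2$ by \rn{Weak} and \rn{Subst}, with a progress on the trace from $\T(x)$. In the remaining assumption, $x=y$ is proved by rewriting.

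\subsection{The outline of the proof of Theorem~\ref{thm:absolute} (2)}

We give $x$ and $y$ the same large tree as their value. The variables that come from unfolding $\T(x)$ get colour $1$, and those that come from $\T(y)$ get colour $2$. Whatever the productions are, an unfolding only produces formulas of a single colour. So the proof can identify trees of different colours only from the leaves upwards, starting from $c$. We record the identified trees in a set $X$. This set changes like a position in the pebble game of Paterson and Hewitt~\cite{PH}, and the width bounds the number of pebbles. Hence $X$ never contains the whole tree.

\subsection{The proof of Theorem~\ref{thm:absolute} (2)}

Suppose that $S_2$ has a cut-free $\BOm$ proof under $\Psi$ whose sequents have width at most $d$. Let $\mathbb T$ be the algebra of closed terms. Truth and rank refer to $\Psi$ and $\mathbb T$. We use only the following property of $\Psi$: for every $a\in\mathbb T$, $\T(a)$ is true and $\D(\pr aa)$ is false. This holds under $\Phi_{\T}$ by induction on $a$, and so it holds under $\Psi$.

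Choose pairwise distinct trees $a_w\in\mathbb T$ of one common height, for $w\in\{0,1\}^d$. For shorter words, put $a_w=\pr{a_{w0}}{a_{w1}}$. All the trees $a_w$ with $|w|\le d$ are pairwise distinct.

\begin{definition}[Open set]
A set $X\subseteq\mathbb T$ is \emph{open} if there is $w\in\{0,1\}^d$ such that $a_v\notin X$ for every prefix $v$ of $w$, including $\varepsilon$ and $w$.
\end{definition}

The next lemma is the usual argument for pebbling a binary tree~\cite{PH}.

\begin{lemma}\label{lem:pebble}
Let $X$ be open and $|X|<d$. Let $b$ be $c$, or $\pr{b_1}{b_2}$ with $b_1,b_2\in X$. Then $X\cup\{b\}$ is open.
\end{lemma}

\begin{proof}
Let $w$ witness that $X$ is open. For a proper prefix $v$ of $w$, the tree $a_v$ is a pair with a component outside $X$, so $b\ne a_v$. Hence $w$ is also a witness for $X\cup\{b\}$ unless $b=a_w$.

Suppose that $b=a_w$. For $1\le j\le d$, let $w_j$ be $w$ with its $j$-th letter changed. Let $Y_j$ be the set of $a_v$ such that $v$ is a prefix of $w_j$ and $|v|\ge j$. These $d$ sets are pairwise disjoint and do not contain $b$. Since $|X|<d$, some $Y_j$ is disjoint from $X$. The shorter prefixes of $w_j$ are proper prefixes of $w$. So $w_j$ is a witness for $X\cup\{b\}$.
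\end{proof}

\begin{definition}[State]
A \emph{state} $(\rho,\kappa,X)$ consists of a valuation $\rho$ in $\mathbb T$, a map $\kappa$ from variables to subsets of $\{1,2\}$, and a set $X\subseteq\mathbb T$. The \emph{colour} $\col(t)$ of a term is $\emptyset$ if $\rho(t)\in X$. For the other terms it is defined by
\[
 \col(z)=\kappa(z),\qquad \col(c)=\emptyset,\qquad \col(\pr tu)=\col(t)\cup\col(u).
\]
The colour of a formula is the union of the colours of its arguments. The state is \emph{good} for $\Gamma\vdash\Delta$ if
\begin{enumerate}
\item[(i)] $X$ is open,
\item[(ii)] $\rho(z)\in X$ for every variable $z$ of the sequent with $\kappa(z)=\emptyset$,
\item[(iii)] every formula of $\Gamma$ is true under $\rho$, and its colour is not $\{1,2\}$, and
\item[(iv)] every formula of $\Delta$ is either a false inductive atom, or an equation $t=u$ with $\rho(t)=\rho(u)=a_\varepsilon$, $\col(t)\subseteq\{1\}$ and $\col(u)\subseteq\{2\}$.
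\end{enumerate}
It is \emph{saturated} if $\rho(t)\in X$ for every term $t$ occurring in the sequent with $\col(t)=\emptyset$.
\end{definition}

\begin{lemma}\label{lem:saturate}
A good state for a sequent of width at most $d$ can be made good and saturated by changing only $X$.
\end{lemma}

\begin{proof}
Let $V$ be the set of values of the terms occurring in the sequent, so that $|V|\le d$. First replace $X$ by $X\cap V$. This changes no colour in the sequent, and the state remains good.

If the state is not saturated, take a smallest term $t$ occurring in the sequent with $\col(t)=\emptyset$ and $\rho(t)\notin X$. By (ii), $t$ is not a variable. So $t$ is $c$, or it is $\pr{t_1}{t_2}$ with $\col(t_1)=\col(t_2)=\emptyset$. In the latter case, $\rho(t_1),\rho(t_2)\in X$ by minimality. Since $X\subsetneq V$, we have $|X|<d$. By Lemma~\ref{lem:pebble}, $X$ remains open when we add $\rho(t)$. Colours can only shrink when $X$ grows, so (ii)--(iv) are preserved. We repeat this step. It terminates because $X$ grows inside $V$.
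\end{proof}

\begin{lemma}\label{lem:step2}
If a node of the proof has a good saturated state, then some assumption of its rule has a good state such that ranks do not increase along traces and decrease at a progress.
\end{lemma}

\begin{proof}
We consider each rule. The set $X$ is not changed.

\emph{Case 1: \rn{Axiom} and \rn{$=$R}.} These rules cannot occur. An inductive atom of the succedent is false, so it is not in the antecedent. Let $t=u$ be in the succedent. Since $X$ is open, $a_\varepsilon\notin X$. By saturation, $\col(t)=\{1\}$ and $\col(u)=\{2\}$. So $t$ and $u$ are different terms, and by (iii) the equation is not in the antecedent.

\emph{Case 2: \rn{Weak}.} We keep the state.

\emph{Case 3: \rn{Subst} with $\theta$.} Put $\rho'(z)=\rho(z\theta)$ and $\kappa'(z)=\col(z\theta)$. By induction on $t$, the new value and colour of $t$ are the old value and colour of $t\theta$. This gives (iii) and (iv). If $z$ occurs in the assumption, then $z\theta$ occurs in the conclusion, so (ii) follows from saturation.

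\emph{Case 4: \rn{$=$L} with $t=u$.} We have $\rho(t)=\rho(u)$. If this value is in $X$, both colours are empty. Otherwise both are nonempty by saturation, and they are equal by (iii). The value and colour of a pair are determined by those of its components. So exchanging occurrences of $t$ and $u$ changes neither the value nor the colour of any argument of a formula. No new variable appears, and we keep the state.

\emph{Case 5: a right rule.} The unfolded atom is false. Since truth is closed under the productions, one of the atoms $\alpha_i\theta$ is false under $\rho$. Choose that assumption, and put $\kappa(z)=\{1\}$ for all variables $z$ that do not occur in the conclusion.

\emph{Case 6: \rn{Case}.} The principal formula is true, and its colour is contained in $\{k\}$ for some $k\in\{1,2\}$. Take a minimal instance for it, and choose the assumption for that production. Give each fresh variable $z$ its value in the instance, and put $\kappa(z)=\{k\}$. The new equations and the case-descendants are true, and their colours are contained in $\{k\}$. The other formulas are not affected. The case-descendants have smaller ranks than the principal formula.

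In all cases, a step of a trace that is not a progress preserves the values of the arguments, and hence the rank.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:absolute} (2)]
Put $\rho(x)=\rho(y)=a_\varepsilon$, $\kappa(x)=\{1\}$, $\kappa(y)=\{2\}$ and $X=\emptyset$. This state is good for the root. By applying Lemmas~\ref{lem:saturate} and~\ref{lem:step2} alternately, we obtain an infinite path to which Lemma~\ref{lem:descent} applies. This is a contradiction.
\end{proof}

\subsection{A corollary for $\CLKID$}

The system $\CLKID$~\cite{BS} has first-order formulas, the usual rules for connectives and quantifiers, and cuts on arbitrary formulas. Its left rule for equality does not require the equation in the assumption.

\begin{cor}\leavevmode
\begin{enumerate}
\item[\rm(1)] $S_1$ is provable in $\CLKID$ under $\Phi_{\N}$, and has no cut-free $\CLKID$ proof under any unary redefinition of $\Phi_{\N}$.
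\item[\rm(2)] Under the redefinition of Theorem~\ref{thm:binary}, every valid quantifier-free sequent without ordinary predicates has a cut-free $\CLKID$ proof.
\item[\rm(3)] $S_2$ is provable in $\CLKID$ under $\Phi_{\T}$, and has no cut-free $\CLKID$ proof under any redefinition of $\Phi_{\T}$.
\end{enumerate}
\end{cor}

\begin{proof}
Every $\CB$ proof is a $\CLKID$ proof. Conversely, a cut-free $\CLKID$ proof of an atomic sequent contains only atomic formulas. It becomes a cut-free $\CB$ proof when its left equality rule is simulated by \rn{$=$L} and \rn{Weak}, as observed in~\cite{OK}. This gives (1) and (3). For (2), the propositional rules reduce a valid quantifier-free sequent to finitely many valid atomic sequents.
\end{proof}

\section{Conclusions and discussion}\label{sec:conclusion}

We have studied whether every unary definition set has a redefinition that recovers cut-elimination in $\CB$. Table~\ref{tab} gives the answers. In particular, the failure found by Oda and Kimura extends to all unary redefinitions of their predicates, and it does not extend to binary ones.

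\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Signature & arity $\le1$ & arity $\le2$ & any arity\\
\hline
constants (at least one) and one unary symbol & No (Theorem~\ref{thm:unary}) & Yes (Theorem~\ref{thm:binary}) & Yes\\
one constant and one binary symbol & No & No & No (Theorem~\ref{thm:absolute})\\
\hline
\end{tabular}
\caption{Does every unary definition set have a redefinition of the given arity that recovers cut-elimination?}
\label{tab}
\end{table}

Oda and Kimura suggested that cut-elimination fails because a cyclic proof contains only finitely many sequents. Our lower bounds agree with this view, since they use only a bound on the width. They also separate two causes of unbounded width. For $S_1$, a unary predicate has to traverse the path from $0$ to $x$ backwards, and a second argument removes this constraint. For $S_2$, the proof has to remember unboundedly many identifications between two independent unfoldings, and no choice of productions avoids this. Note that $S_2$ contains no unary function symbol. So the conjecture in~\cite{OK} that cut-elimination holds in the absence of such symbols fails if a binary symbol is allowed, even up to redefinition.

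We do not know whether cut-elimination can always be recovered for unary definition sets over several unary function symbols. We also leave open whether Theorem~\ref{thm:binary} extends to productions with ordinary unary predicates, and whether some redefinition recovers cut-elimination for the addition predicates of~\cite{OBT}.

\appendix
\section{The proof of Proposition~\ref{prop:pattern}}

We express the failure of a unary predicate by a homomorphism into a finite graph, in the spirit of Feder and Vardi~\cite{FV}. We then show that the minimal graphs without such a homomorphism have finitely many shapes, up to the lengths of their paths.

\subsection{Simple productions}

By adding unary predicates, we may assume that all predicates are unary and that each production has one of the forms
\begin{gather*}
 \text{(a) } P(x)\Leftarrow Q_1(x),\dots,Q_r(x),\qquad
 \text{(b) } P(fx)\Leftarrow Q(x),\qquad
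 \text{(c) } P(x)\Leftarrow Q(fx),\\
 \text{(d) } P(c)\ \text{ for a constant $c$},\qquad
 \text{(e) } P(x)\Leftarrow Q(y)\ \text{ with $x,y$ distinct}.
\end{gather*}
To see this, first give each nullary predicate a dummy argument, which is a new variable at each occurrence. In each production, replace every constant $c$ by a new variable $z$, and add the assumption $I_c(z)$, where $I_c$ has the single production $I_c(c)$. Using (c), replace each assumption $Q(f^jz)$ by an atom with the argument $z$. The conclusion is now $P(f^ix)$. For each other variable, collect its assumptions by (a) and move the result to $x$ by (e). Finally, collect the assumptions on $x$ by (a) and use $i$ productions of the form (b).

\subsection{Obstructions}

A \emph{name} is a constant or the variable $x$. Let $q$ be the number of names. A \emph{graph} is a directed graph with a vertex for each name; these vertices need not be distinct. Subgraphs contain the named vertices, and homomorphisms preserve edges and names. For an algebra $A$ and $a\in A$, the graph $A_a$ has the edges $b\to f(b)$. Each constant names its value, and $x$ names $a$.

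For each set $J$ of predicates, we define a finite directed graph $H_J$. Its vertices are the sets $S\subseteq J$ that are closed under the productions (a) and contain $P$ for every production (e) with $Q\in J$. It has an edge $S\to S'$ if $Q\in S$ implies $P\in S'$ for every production (b), and $Q\in S'$ implies $P\in S$ for every production (c).

Fix a predicate $P_0$. Let $\mathcal H$ be the finite set of graphs obtained by naming vertices of some $H_J$ so that the vertex named $c$ contains $P$ for every production $P(c)$, and the vertex named $x$ does not contain $P_0$. An \emph{obstruction} is a graph with no homomorphism into a member of $\mathcal H$. If an obstruction has a homomorphism into $G$, then $G$ is an obstruction.

\begin{lemma}\label{lem:obstruction}
$P_0(a)$ holds in $A$ if and only if $A_a$ is an obstruction. In that case, some finite subgraph of $A_a$ is an obstruction.
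\end{lemma}

\begin{proof}
Suppose that $P_0(a)$ fails. Let $J$ be the set of predicates that are nonempty in $A$. Sending each element to the set of predicates true of it gives a homomorphism into a member of $\mathcal H$. Conversely, such a homomorphism defines an interpretation of the predicates that is closed under all productions and omits $P_0(a)$. So $P_0(a)$ fails. The last statement follows by compactness, since $\mathcal H$ is a finite set of finite graphs.
\end{proof}

Every binary relation on a finite set has an idempotent power. So we can compute $m\ge1$ such that, in every $H_J$, the walks of length $m$ and those of length $2m$ connect the same pairs of vertices. This $m$ does not depend on $P_0$.

A \emph{segment} is a directed path of positive length whose inner vertices are unnamed and have in-degree and out-degree one. Its two ends may coincide. To \emph{pump} a segment of length $\ell\ge m$ is to replace it by one of length $\ell'\ge m$ with $\ell'\equiv\ell\pmod m$. By the choice of $m$, pumping turns obstructions into obstructions.

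Consider a finite graph of out-degree at most one. Its \emph{special} vertices are the named vertices, the vertices of in-degree other than one, the vertices of out-degree zero, and one chosen vertex on each cycle. Its edges are partitioned into segments that join special vertices and have no special inner vertex. At most one of these segments starts at each special vertex. Put $s=q+2mq+|\mathcal H|$.

\begin{lemma}\label{lem:small}
Let $G$ be a finite obstruction of out-degree at most one, no proper subgraph of which is an obstruction. Then $G$ has at most $4s$ special vertices.
\end{lemma}

\begin{proof}
By minimality, $G$ has no homomorphism into a proper subgraph. For each $H\in\mathcal H$, some weakly connected component of $G$ has no map into $H$ that preserves its edges and names. So at most $|\mathcal H|$ components have no named vertex, and there are at most $s$ components.

Call a vertex \emph{anchored} if it is reachable from a named vertex or from a cycle, and \emph{loose} otherwise. Predecessors of loose vertices are loose. Hence the loose vertices form trees directed towards their roots. Each such tree is a whole component, or its root has an edge to an anchored vertex. For an anchored vertex $v$, let $G_v$ consist of $v$ and the loose trees attached to it.

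Each $G_v$, and each component of loose vertices, has a homomorphism onto a longest branch that fixes its root. By minimality, it is a path. The length of $G_v$ is less than $2m$, since otherwise pumping would give an obstruction isomorphic to a proper subgraph.

Suppose that $G_v$ has positive length. Then no walk of length $2m$ through anchored vertices ends at $v$, for we could map $G_v$ into that walk. So $v$ is not reachable from a cycle, and it is reachable from a named vertex in fewer than $2m$ steps. There are at most $2mq$ such vertices $v$.

A vertex of in-degree zero is named or loose. So there are at most $q+2mq+|\mathcal H|=s$ of them. Since $G$ has no more edges than vertices, at most $s$ vertices have in-degree greater than one. Each component contains exactly one cycle or exactly one vertex of out-degree zero, and not both. Together with the named vertices, this gives at most $4s$ special vertices.
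\end{proof}

\subsection{The patterns}

Let $G$ be a finite obstruction of out-degree at most one with at most $4s$ special vertices. Take a new variable $z_v$ for each special vertex $v$. The pattern $\pi_G$ consists of
\begin{itemize}
\item $\Eq(z_v,t)$, whenever $v$ has the name $t$;
\item $\Eq(f^\ell z_v,z_w)$, for each segment of the partition from $v$ to $w$ of length $\ell<m$;
\item $\R_\ell(f^mz_v,z_w)$, for each such segment of length $\ell\ge m$.
\end{itemize}
Pumping the segments down to lengths below $2m$ does not change $\pi_G$. So there are finitely many such patterns up to renaming, and we can list them. We take all productions $P_0(x)\Leftarrow\pi_G$.

If $P_0(a)$ holds in $A$, then by Lemmas~\ref{lem:obstruction} and~\ref{lem:small} some such $G$ is a subgraph of $A_a$. So $\pi_G$ is satisfied with $x=a$. Conversely, suppose that $\pi_G$ is satisfied in an algebra $A$ with $x=a$. Then a graph obtained from $G$ by pumping has a homomorphism into $A_a$. So $A_a$ is an obstruction, and $P_0(a)$ holds by Lemma~\ref{lem:obstruction}.

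We do this for each predicate $P_0$ of the original definition set. If $P_0$ was nullary, we delete its dummy argument from the conclusions. Together with~\eqref{eq:R}, these productions form the required pattern set. \qed

\begin{thebibliography}{99}

\bibitem{BS}
J.~Brotherston and A.~Simpson.
\newblock \emph{Sequent calculi for induction and infinite descent}.
\newblock Journal of Logic and Computation, 21(6):1177--1216, 2011.

\bibitem{BK}
G.~Burel and C.~Kirchner.
\newblock \emph{Regaining cut admissibility in deduction modulo using abstract completion}.
\newblock Information and Computation, 208(2):140--164, 2010.

\bibitem{DG}
A.~Das and M.~Girlando.
\newblock \emph{Cyclic proofs, hypersequents, and transitive closure logic}.
\newblock arXiv:2205.08616, 2022.

\bibitem{FV}
T.~Feder and M.~Y.~Vardi.
\newblock \emph{The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory}.
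\newblock SIAM Journal on Computing, 28(1):57--104, 1998.

\bibitem{HNT}
H.~Hori, K.~Nakazawa, and M.~Tatsuta.
\newblock \emph{Cut elimination for propositional cyclic proof systems with fixed-point operators}.
\newblock arXiv:2312.12792, 2023.

\bibitem{IS}
R.~Iosif and C.~Serban.
\newblock \emph{Complete cyclic proof systems for inductive entailments}.
\newblock arXiv:1707.02415, 2017.

\bibitem{KNS}
D.~Kimura, K.~Nakazawa, and K.~Saotome.
\newblock \emph{Cut-elimination for cyclic proof systems with inductively defined propositions}.
\newblock RIMS K\^oky\^uroku, 2228:59--72, 2022.

\bibitem{KNTU}
D.~Kimura, K.~Nakazawa, T.~Terauchi, and H.~Unno.
\newblock \emph{Failure of cut-elimination in cyclic proofs of separation logic}.
\newblock Computer Software, 37(1):39--52, 2020.

\bibitem{OBT}
Y.~Oda, J.~Brotherston, and M.~Tatsuta.
\newblock \emph{The failure of cut-elimination in cyclic proof for first-order logic with inductive definitions}.
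\newblock Journal of Logic and Computation, 35(2):exad068, 2025. arXiv:2106.11798.

\bibitem{OK}
Y.~Oda and D.~Kimura.
\newblock \emph{A study for recovering the cut-elimination property in cyclic proof systems by restricting the arity of inductive predicates}.
\newblock arXiv:2203.05791, 2022.

\bibitem{PH}
M.~S.~Paterson and C.~E.~Hewitt.
\newblock \emph{Comparative schematology}.
\newblock Record of the Project MAC Conference on Concurrent Systems and Parallel Computation, pp.~119--127, 1970.

\bibitem{SNK}
K.~Saotome, K.~Nakazawa, and D.~Kimura.
\newblock \emph{Failure of cut-elimination in the cyclic proof system of bunched logic with inductive propositions}.
\newblock Proceedings of FSCD 2021, LIPIcs vol.~195, pp.~11:1--11:14, 2021.

\end{thebibliography}
\end{document}
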